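# On the Undecidability of Capability Preference in Quadratic Congestion Games with Arbitrarily Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Jia and Rinard introduced four capability preference properties, which compare the welfare of pure Nash equilibria as players are allowed larger programs. They characterized the shared delay functions for which each property holds on every network and for every number of players. We ask whether one can instead characterize the individual networks that have a property for every number of players. We work in their network game with default actions, and we let each edge have its own polynomial delay with non-negative integer coefficients. For quadratic delays, no computable characterization exists: each of the four questions is undecidable, even on a fixed acyclic graph with three capability levels. The degree is optimal, since for affine delays each question is coNP-complete. Our construction also shows that, in ordinary symmetric network congestion games with quadratic delays, it is undecidable whether deleting a given edge improves the best pure equilibrium for some number of players. Finally, we give a network with cubic delays in which more capability can hurt exactly when the number of players is a fixed constant times a perfect square.

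**Keywords:** Congestion game · Player capability · Braess's paradox · Undecidability

## 1 Introduction

Giving selfish players more options can leave them worse off. A designer who considers raising the capability of the users of a network would like to rule this out in advance. The designer usually knows the network and its delays, but not how many users will come. The useful guarantee is therefore one that holds for the given network and for every number of players.

Yang, Jia and Rinard [16] provide a framework for such questions. In their *distance-bounded network congestion game with default action* (DncDa), a route is described by a program that lists its departures from the default edges. The capability of a player is a bound on the size of this program. They call a game *capability-positive* if raising the bound never lowers welfare at a pure Nash equilibrium (PNE), and *capability-negative* if it never raises it. Two further properties, *max-capability-preferred* and *min-capability-preferred*, compare each level with the highest or the lowest one.

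When all edges share a delay function, they show that a property holds on all networks and for all numbers of players exactly when that function is constant (for the two properties that favor high capability) or zero (for the other two). No delay that grows with congestion passes these tests. The natural next step is a criterion that also examines the network.

We determine how far this step can be taken for polynomial delays that may differ between edges. For affine delays there is an effective criterion: every failure has a short certificate, and the problem is coNP-complete. For quadratic delays, no algorithm decides any of the four properties for all numbers of players. The first failure can require more players than any computable function of the size of the input.

Our lower bound is a reduction from Hilbert's tenth problem, and it faces two obstacles. First, congestion games always have PNEs [12], so an unsolvable equation cannot simply be written as a set of equilibrium conditions. Second, when the equation is unsolvable, the welfare comparison must hold for every equilibrium and every number of players.

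We start from parallel routes that selfish players fill in the socially optimal order, except for one recurring transposition. We then connect the routes so that an equilibrium can recover part of the resulting loss. To do so, it must have prescribed loads on all the main edges. Those loads leave the players only a few deviations worth considering, and these deviations test the equations.

**Summary of contributions:**

- For quadratic delays, deciding whether a network has a given capability preference property for every number of players is $\Pi^0_1$-complete. This holds for all four properties, on fixed acyclic graphs with three capability levels (Theorem 1).
- For ordinary symmetric network congestion games with quadratic delays, it is undecidable whether Braess's paradox, measured at the best PNE, occurs at a given edge for some number of players (Corollary 2).
- For affine delays, all four problems are coNP-complete. A property that fails does so with at most exponentially many players (Theorem 2).
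- For cubic delays, we construct networks whose capability-positivity fails on a prescribed arithmetic set of population sizes, such as a constant times the squares (Theorem 3).

**Additional related work.** The closest hardness result is that of Yang et al. [16], who show that the best and worst equilibrium welfare are NP-hard to compute for a given number of players. Jia et al. [9] extend the framework to players of unequal capability.

A failure of capability-positivity is a form of Braess's paradox [1]. In nonatomic routing, detecting the paradox at a given demand is NP-hard [13], and Verbree and Cherukuri [14] study how it depends on the demand under affine delays. Milchtaich [11], Fujishige et al. [6] and Chen et al. [2] characterize structures that are immune to versions of the paradox for all delay functions. Wu et al. [15] show that the price of anarchy of atomic games with positive polynomial delays tends to one as the population grows. We know of no earlier undecidability result for capability preference or for Braess's paradox.

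Our dividing line has a counterpart in integer programming. Systems with many quadratic constraints are undecidable (Jeroslow [8]), whereas systems with only one are in NP (Del Pia et al. [4]). Our upper bound uses the latter theorem and the sparsity bound of Eisenbrand and Shmonin [5]. Our lower bound uses the Davis–Putnam–Robinson–Matiyasevich theorem [3, 10] and the standard device, due to Skolem, of splitting a polynomial equation into quadratic ones.

## 2 Capability preference for every number of players

We recall the model of [16], keeping the network separate from the number of players. Throughout, $\mathbb N=\{0,1,2,\dots\}$.

**Definition 1.** A *network* is a directed graph $(\mathcal V,\mathcal E)$ with a source $s$ and a sink $t$. Each edge $e$ has a non-decreasing delay function $d_e$ and a length $w_e\in\{0,1\}$, subject to the following conditions.

- Every vertex other than $s$ and $t$ has exactly one outgoing edge of length zero, called its *default*.
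- Edges leaving $s$ have length one.
- The edges of length zero form no cycle.

The strategy space $\mathcal L_b$ at *level* $b\ge1$ consists of the simple $s$–$t$ paths of length at most $b$. We write $\overline b$ for the largest length of a simple $s$–$t$ path.

In the game with $n$ players at level $b$, each player picks a path in $\mathcal L_b$. If $x_e$ players use edge $e$, each of them pays $d_e(x_e)$ for it. A profile is a PNE if no player can pay strictly less by changing paths alone. The *cost* of a profile is $\sum_e x_ed_e(x_e)$, and its welfare is minus its cost. Let $W_b^+(n)$ and $W_b^-(n)$ be the best and worst welfare of a PNE.

**Definition 2.** A network has one of the following properties *at $n$* if the corresponding inequality holds for all $1\le b<\overline b$.

- *Capability-positive:* $W_b^+(n)\le W_{b+1}^-(n)$.
- *Max-capability-preferred:* $W_b^+(n)\le W_{\overline b}^-(n)$.
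- *Capability-negative:* $W_{b+1}^+(n)\le W_b^-(n)$.
- *Min-capability-preferred:* $W_{b+1}^+(n)\le W_1^-(n)$.

A network has *degree $q$* if every delay is a polynomial of degree at most $q$ with non-negative integer coefficients, which are written in binary. For each property, we study the problem of deciding whether a given network has it at every $n\ge1$. Table 1 gives the classification.

| Delays | Capability-positive; max-capability-preferred | Capability-negative; min-capability-preferred |
|---|---|---|
| Degree 0 | Always true [16] | In P |
| Degree 1 | coNP-complete | coNP-complete |
| Degree $q\ge2$ | $\Pi_1^0$-complete | $\Pi_1^0$-complete |

**Table 1.** Complexity of deciding whether a network has a property for every number of players. Here $\Pi_1^0$ is the class of complements of recursively enumerable sets.

The first row is elementary. With constant delays, every player takes a cheapest available path. The last two properties then hold exactly when $\mathcal L_1$ contains a cheapest $s$–$t$ path, and $\mathcal L_1$ has at most one path per edge leaving $s$.

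## 3 Lane networks

All our lower bounds use one construction. We first describe it as an ordinary symmetric network congestion game, in which every $s$–$t$ path is available. Section 3.3 adds the defaults.

Fix $q\in\{1,2,3\}$. There are $k$ *lanes*, and we put
$$K=11k,\qquad g(x)=K(3x)^q .$$
Each lane $i$ has one of five types, which determines its *main delay* $h_i$:

| Type | $\mathsf P$ | $\mathsf L$ | $\mathsf M$ | $\mathsf H$ | $\mathsf Q$ |
|---|---|---|---|---|---|
| Main delay | $g(x)+1$ | $g(x)+3$ | $g(x+\frac13)$ | $g(x+1)$ | $g(x+1)+2$ |

These polynomials have non-negative integer coefficients. Exactly one lane has type $\mathsf P$ and exactly one has type $\mathsf Q$. We call these lanes $P$ and $Q$.

**Definition 3.** A *lane network* is given by the lanes, a *side delay* $\ell_i$ for each lane, a set of *links* $i\to j$ between distinct lanes, and one further ordered pair of distinct lanes, the *shortcut*, which is not a link. Its edges are:

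- for each lane $i$, an *entry edge* $(s,u_i)$ and an *exit edge* $(v_i,t)$ with delay $h_i$, together called the *main edges*;
- for each lane $i$, *side edges* $(u_i,u_i')$ and $(v_i',v_i)$ with delay $\ell_i$;
- zero-delay edges $(u_i,v_i)$ for each lane, $(u_i',v_j')$ for each link $i\to j$, and $(u_i,v_j)$ for the shortcut $(i,j)$.

```
         h_i              0              h_i
    s --------> u_i ------------> v_i --------> t
                 |                 ^
             ℓ_i |                 | ℓ_i
                 v                 |
                u'_i              v'_i
                 |                 ^
               0 |                 | 0
                 v                 |
           links out of i     links into i
```

**Fig. 1.** One lane. Edges are labeled with their delays.

Each player either goes *straight* along a lane, uses one link, or uses the shortcut. Only the users of links pay side delays. A path is determined by its entry edge and its exit edge.

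We need two inequalities. For an integer $N\ge1$ and a real $x\ge N$,
$$g(x+\tfrac13)-g(x)\ge KN^{q-1},\tag{1}$$
$$g(N+\tfrac13)+g(N+\tfrac43)<2g(N+1).\tag{2}$$
The first follows from the binomial theorem. For the second, put $z=3N+3\ge6$. Then $2z^q-(z-2)^q-(z+1)^q$ equals $1$, $2z-5$ or $3z^2-15z+7$ for $q=1,2,3$, and each of these is positive.

### 3.1 The cost of the main edges

For $x\in\mathbb N^k$, let $S(x)=\sum_i x_ih_i(x_i)$. Let $S^*(n)$ be the minimum of $S$ over vectors with sum $n$. Call $x$ *stable* if $h_i(x_i)\le h_j(x_j+1)$ for all lanes $i,j$ with $x_i>0$. Put
$$\delta(N)=g(N+1)-g(N)-1>0 .$$

**Lemma 1.** *All stable vectors with sum $n\ge1$ have the same value of $S$, which we denote by $F(n)/2$.*

1. *If $k\nmid n$, then $F(n)=2S^*(n)$.*
2. *If $n=kN$, then $S^*(n)=S(N,\dots,N)$ and $F(n)=2S^*(n)+2\delta(N)$. The vector with $x_P=N+1$, $x_Q=N-1$ and all other entries $N$ is stable. Every $x$ with sum $n$ satisfies*
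$$S(x)\ge S^*(n)+\frac{\delta(N)}2\sum_i|x_i-N| .$$

*Proof.* A *slot* is a pair $(i,c)$, where $i$ is a lane and $c\ge1$ is an integer. The vector $x$ *occupies* the slots with $c\le x_i$. The slot $(i,c)$ has delay $h_i(c)$ and weight
$$\mu_i(c)=c\,h_i(c)-(c-1)h_i(c-1).$$
Thus $S(x)$ is the total weight of the occupied slots. The vector $x$ is stable exactly when no occupied slot has a larger delay than an unoccupied one.

By (1), the delays are ordered as follows:
$$h_{\mathsf P}(c)<h_{\mathsf L}(c)<h_{\mathsf M}(c)<h_{\mathsf H}(c)<h_{\mathsf P}(c+1)<h_{\mathsf Q}(c)<h_{\mathsf L}(c+1).\tag{3}$$

Consider two consecutive types in the list $\mathsf P,\mathsf L,\mathsf M,\mathsf H,\mathsf Q$. The difference $\Delta$ of their main delays is positive on the positive integers, and it is non-decreasing because $g$ is convex. The difference of their weights is therefore $c\Delta(c)-(c-1)\Delta(c-1)\ge\Delta(c)>0$. Direct substitution also gives $\mu_{\mathsf P}(c+1)-\mu_{\mathsf Q}(c)=\delta(c)$. Hence
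$$\mu_{\mathsf P}(c)<\mu_{\mathsf L}(c)<\mu_{\mathsf M}(c)<\mu_{\mathsf H}(c)<\mu_{\mathsf Q}(c)<\mu_{\mathsf P}(c+1).\tag{4}$$

A stable vector occupies the first $n$ slots in the order (3), and a minimizer of $S$ occupies the first $n$ slots in the order (4). Ties occur only between slots of the same type and index, so they do not affect $S$.

In (4), the slots $(Q,N)$ and $(P,N+1)$ have positions $kN$ and $kN+1$. The order (3) is obtained by transposing each such pair. The two initial segments therefore agree unless $n=kN$. In that case the stable vector occupies $(P,N+1)$ in place of $(Q,N)$, at an extra weight of $\delta(N)$.

Finally, any $x$ with sum $kN$ arises from $(N,\dots,N)$ by $\frac12\sum_i|x_i-N|$ exchanges of a slot of index at most $N$ for one of index at least $N+1$. By (4), each exchange adds at least $\delta(N)$. ∎

We call a PNE of a lane network with $n$ players *cheap* if its cost is less than $F(n)$.

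### 3.2 Encoding a system of equations

A *system* $\Phi$ is a finite list of equations in variables $y_1,\dots,y_m\in\mathbb N$, each of the form
$$(y_i+y_j+1)^p=y_l+1,\qquad p\in\{1,2\}.\tag{5}$$
The indices $i,j,l$ need not be distinct. For $p=1$ the equation says $y_i+y_j=y_l$. When $q=1$, we allow only $p=1$.

Given $\Phi$ and an integer $a\ge1$, we define a lane network $G(\Phi,a)$.

**Registers.** A *register* $r$ with exponent $p_r$ consists of four lanes $A_r,H_r,B_r,L_r$ of types $\mathsf M,\mathsf H,\mathsf M,\mathsf L$. They are joined by the *inner links*
$$A_r\to H_r\to B_r\to L_r .$$
The side delays of $A_r$ and $B_r$ are zero, and
$$\ell_{H_r}(x)=(x+1)^{p_r}+3,\qquad \ell_{L_r}(x)=x^{p_r}.$$

**Variables.** Each variable $y_i$ has a register $R_i$ with exponent 1 and a *closing link* $L_{R_i}\to A_{R_i}$.

**Equations.** Each equation (5) has three registers of its own, $r',r'',r$, with exponents $1,1,p$. They are *paired* with $R_i,R_j,R_l$, respectively. Their closing links are
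$$L_{r'}\to A_r,\qquad L_{r''}\to A_r,\qquad L_r\to A_{r'},\qquad L_r\to A_{r''}.$$
Whenever an equation register $\rho$ is paired with a variable register $R$, we add the *test links*
$$A_\rho\to L_R,\qquad L_\rho\to B_R .$$

**The parameter.** There are four more lanes: $P$, $Q$, a lane $M$ of type $\mathsf M$, and a lane $Z$ of type $\mathsf L$. Their side delays are the constants
$$\ell_P=\ell_M=0,\qquad \ell_Q=a+2,\qquad \ell_Z=a+1 .$$
We add the links $P\to M\to Q$ and the test links $M\to L_{R_1}$ and $A_{R_1}\to Z$. The shortcut is $(H_{R_1},Z)$.

**Definition 4.** A profile is *canonical with load $N\ge1$* if the following conditions hold.

- Every exit edge has load $N$.
- The test links and the shortcut are unused.
- Each of $P\to M$ and $M\to Q$ has one user.
- Every lane other than $P$ and $Q$ has as many users on its incoming links as on its outgoing links.

In a canonical profile, the entry edge of $P$ has load $N+1$, that of $Q$ has load $N-1$, and all other entry edges have load $N$. The inner links of a register $r$ have a common number $\tau_r\le N$ of users, which we call its *traffic*. Every side edge of $r$ has load $\tau_r$.

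Conservation at $A_r$ gives $\tau_r=\tau_{r'}+\tau_{r''}$ for the three registers of each equation. Conversely, any traffics in $\{0,\dots,N\}$ that satisfy these relations arise from a canonical profile. The traffics determine the numbers of users of the closing links, and straight players fill each exit edge up to load $N$.

In the next two proofs we write $\gamma=g(N+1)$, so that
$$h_{\mathsf H}(N)=\gamma,\qquad h_{\mathsf P}(N+1)=\gamma+1,\qquad h_{\mathsf Q}(N)=\gamma+2,\qquad h_{\mathsf L}(N+1)=\gamma+3 .$$

**Lemma 2.** *Every cheap PNE of $G(\Phi,a)$ has $n=kN$ players for some $N\ge1$ and is canonical with load $N$.*

*Proof.* Let $x$ and $x'$ be the vectors of entry and exit loads. Since delays are non-negative, $S(x)+S(x')<F(n)$. By Lemma 1, $n=kN$ and at most one of $x,x'$ differs from $(N,\dots,N)$. If one does, it has one entry $N+1$, one entry $N-1$, and all other entries $N$.

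Neither a link nor the shortcut leaves $Q$ or enters $P$. Hence $x_Q\le x'_Q$ and $x'_P\le x_P$, and every player on the entry edge of $Q$ goes straight. Suppose that $x_Q\ge N$ and $x_P\le N$. Then some straight player on $Q$ pays at least $2\gamma+4$, and would pay at most $2\gamma+2$ by going straight on $P$. This is impossible, so $x_Q=N-1$ or $x_P=N+1$.

It follows that $x'=(N,\dots,N)$. Let $I$ and $J$ be the lanes with $x_I=N+1$ and $x_J=N-1$. We know that $I=P$ or $J=Q$. The users of the links and the shortcut form a flow of value one from $I$ to $J$, so there is a directed path from $I$ to $J$ along used connections. We show that $I=P$ and $J=Q$ by excluding the other two cases.

**Case 1: $J=Q$ and $I\ne P$.** The only other lane that can reach $Q$ is $M$. Thus $I=M$, and some player uses $M\to Q$. This player pays $g(N+\frac43)>\gamma+2$ for the entry edge. Going straight on $Q$ keeps the exit edge, avoids side delays, and costs $\gamma+2$ at the entry. This is an improving move.

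**Case 2: $I=P$ and $J\ne Q$.** Now a straight player on $Q$ exists and pays $2\gamma+4$. Since $J$ is reachable from $P$, it is $M$, $Z$, or a lane of $R_1$. If $J$ has type $\mathsf M$ or $\mathsf L$, then by (2) going straight on $J$ costs this player at most
$$h_{\mathsf M}(N)+h_{\mathsf M}(N+1)<2\gamma .$$
Otherwise $J=H_{R_1}$, and the shortcut costs $h_{\mathsf H}(N)+h_{\mathsf L}(N+1)=2\gamma+3$. Either way there is an improving move.

So the flow goes from $P$ to $Q$ and is conserved at every other lane. Let $U$ consist of $P$, $M$, $Q$ and the lanes of all equation registers. No connection enters $U$, and the net flow out of $U$ is zero. Hence every link leaving $U$ is unused. Likewise, no connection leaves $Z$, so every connection entering $Z$ is unused. This accounts for all test links and the shortcut. Conservation now puts exactly one player on each of $P\to M$ and $M\to Q$. ∎

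**Lemma 3.**

1. *If a canonical profile of $G(\Phi,a)$ is a PNE, then $y_i=\tau_{R_i}$ is a solution of $\Phi$ with $y_1=a$.*
2. *Let $y$ be a solution of $\Phi$ with $y_1=a$, and let $Y=\max_i y_i$. If $N\ge Y$ and $N^{q-1}\ge Y^2$, then $G(\Phi,a)$ has a cheap canonical PNE with load $N$ and $\tau_{R_i}=y_i$ for all $i$.*

*Proof.* Consider the following four kinds of moves in a canonical profile. Here $\rho$ is an equation register paired with a variable register $R$. Each move keeps one main edge and its adjacent side edge. The table shows what the player pays for the rest of the path.

| Old link | New link | Before | After |
|---|---|---|---|
| $A_\rho\to H_\rho$ | $A_\rho\to L_R$ | $\gamma+3+(\tau_\rho+1)^{p_\rho}$ | $\gamma+4+\tau_R$ |
| $H_R\to B_R$ | $L_\rho\to B_R$ | $\gamma+4+\tau_R$ | $\gamma+3+(\tau_\rho+1)^{p_\rho}$ |
| $M\to Q$ | $M\to L_{R_1}$ | $\gamma+4+a$ | $\gamma+4+\tau_{R_1}$ |
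| $A_{R_1}\to H_{R_1}$ | $A_{R_1}\to Z$ | $\gamma+4+\tau_{R_1}$ | $\gamma+4+a$ |

**Table 2.** The moves that test the equations.

**Part 1.** In a PNE, "Before" is at most "After" in every row whose old link has a user. The link $M\to Q$ always has one. If the old link of another row has no user, then its traffic is zero. In that case "Before" equals $\gamma+4$, and the inequality still holds.

The first two rows thus give $(\tau_\rho+1)^{p_\rho}=\tau_R+1$ for every pair, and the last two give $\tau_{R_1}=a$. For the registers of equation (5), we obtain $\tau_{r'}=y_i$, $\tau_{r''}=y_j$ and $(\tau_r+1)^p=y_l+1$. Since $\tau_r=\tau_{r'}+\tau_{r''}$, the equation holds.

**Part 2.** Give $R_i$ traffic $y_i$, and give the registers of equation (5) traffics $y_i$, $y_j$ and $y_i+y_j$. By (5), we have $y_i+y_j\le y_l$. All traffics are therefore at most $Y\le N$, and they define a canonical profile. In this profile the two payments in each row of Table 2 are equal.

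Let $\lambda$ be the total cost of the side edges, and let $\beta=KN^{q-1}$. Each of the $2k$ side edges has load at most $Y$ and delay at most $Y+4\le5Y$. Thus $\lambda\le10kY^2$. Since $\beta\ge11kY^2$ and $k\ge 8$, we have
$$\lambda\le\beta-3 .$$
By (1), $\delta(N)\ge3\beta-1>\lambda$. By Lemma 1, the profile costs $2S^*(kN)+\delta(N)+\lambda<F(kN)$. It remains to show that it is a PNE.

Call the following main edges *full*: both main edges of each lane of type $\mathsf H$, the entry edge of $P$, and the exit edge of $Q$. Their current delays lie in $[\gamma,\gamma+2]$. Every other main edge has current delay at most $g(N+\frac13)\le\gamma-\beta$.

Call the following main edges *open*: both main edges of each lane of type $\mathsf L$, the exit edge of $P$, and the entry edge of $Q$. A player who joins an open edge pays an amount in $[\gamma+1,\gamma+3]$ for it. A player who joins any other main edge pays at least $g(N+\frac43)\ge\gamma+\beta$.

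Replacing one entry edge by another, or one exit edge by another, therefore saves at most 1. Unless the old edge is full and the new one is open, the replacement costs at least $\beta-2$. A move that includes such a costly replacement raises the player's payment for main edges by at least $\beta-3\ge\lambda$. It cannot be improving, because the player pays at most $\lambda$ for side edges.

So an improving move must keep each main edge or replace it, when it is full, by an open one. At least one main edge must change. We check all players who have a full edge.

- A straight player on a lane of type $\mathsf H$ pays $\gamma$ for each main edge and nothing else. Every open edge costs more.
- A straight player on $P$ must keep the exit edge, and one on $Q$ must keep the entry edge. No other path contains that edge.
- The user of $P\to M$ must keep the exit edge of $M$. The only other path through it is the straight one, whose entry edge is not open.
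- A user of $M\to Q$, or of a link $A_r\to H_r$, must keep the entry edge. The only paths from there to an open exit edge are the test links in rows 1, 3 and 4 of Table 2.
- A user of a link $H_r\to B_r$ must keep the exit edge. The only paths to it from an open entry edge are the test links in row 2.

None of these moves is improving. ∎

### 3.3 Adding default actions

We now make $F(n)$ the equilibrium cost at a neighboring capability level.

**Lemma 4.** *From $G=G(\Phi,a)$ one can construct, in polynomial time, acyclic networks $G^+$ and $G^-$ of degree $q$ with $\overline b=3$. Their graphs and lengths do not depend on $a$. For every $n\ge1$, the following statements are equivalent:*

1. *$G$ has no cheap PNE with $n$ players.*
2. *$G^+$ is capability-positive at $n$.*
3. *$G^+$ is max-capability-preferred at $n$.*
4. *$G^-$ is capability-negative at $n$.*
5. *$G^-$ is min-capability-preferred at $n$.*

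*Proof.* Let $D$ be the largest value of $d_e(1)$ in $G$, and let $\Lambda=4Dk^q$. In both networks, add to each lane an edge $(u_i',v_i)$ with delay $\Lambda x^q$, and make it the default of $u_i'$. The vertices $v_i'$ and $v_i$ have one outgoing edge each, which is their default.

Call the new path $(s,u_i,u_i',v_i,t)$ the *detour* of lane $i$. It is strictly dominated by the straight path of that lane. Whenever the straight paths are available, detours therefore have no effect on the set of PNEs.

**The network $G^+$.** Make $(u_i,u_i')$ the default of $u_i$. Subdivide $(u_i,v_i)$ by a vertex $z_i$ whose default is $(z_i,v_i)$. Add zero-delay edges $(z_i,v_j)$ for all $j\ne i$. The detours now have length 1, the paths of $G$ have length 2, and the paths through the added edges $(z_i,v_j)$ have length 3.

At level 1, everyone takes a detour. By convexity, the cost is at least $\Lambda n^{q+1}/k^q=4Dn^{q+1}$. A profile without detours costs at most this much, since each path has at most four edges of nonzero delay, each of delay at most $Dn^q$. So every PNE at level 2 or 3 is at least as good as every PNE at level 1.

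At level 2, the PNEs are those of $G$.

At level 3, every entry edge is joined to every exit edge at zero delay. In a PNE, each player therefore pays only for main edges, and can change either main edge separately. Both load vectors are stable, so the cost is $F(n)$. Hence statements 2 and 3 are each equivalent to statement 1.

**The network $G^-$.** Make $(u_i,v_i)$ the default of $u_i$. The straight paths now have length 1, the detours and the shortcut path have length 2, and the paths through links have length 3.

We claim that no PNE at level 2 uses the shortcut. Suppose that $c\ge1$ players use it, while $x$ players go straight on $H_{R_1}$ and $x'$ go straight on $Z$. A user of the shortcut gains from neither of these straight paths, so
$$h_{\mathsf L}(x'+c)\le h_{\mathsf H}(x+1)\le h_{\mathsf H}(x+c)\le h_{\mathsf L}(x'+1)\le h_{\mathsf L}(x'+c).$$
Then a slot of type $\mathsf H$ and a slot of type $\mathsf L$ have equal delays, contrary to (3).

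Thus all players go straight in every PNE at level 1 or 2. The common vector of entry and exit loads is stable, so the cost is $F(n)$. At level 3, the PNEs are those of $G$. Hence statements 4 and 5 are each equivalent to statement 1. ∎

## 4 Capability preference under quadratic delays

We use the Davis–Putnam–Robinson–Matiyasevich theorem [3, 10] in the following form. For every recursively enumerable set $\mathcal A$ of positive integers, there are polynomials $f,f'$ with non-negative integer coefficients such that $a\in\mathcal A$ if and only if $f(a,z)=f'(a,z)$ for some tuple $z$ over $\mathbb N$.

**Theorem 1.** *For each of the four capability preference properties, deciding whether a network of degree 2 has the property at every $n\ge1$ is $\Pi_1^0$-complete, and hence undecidable. This remains true for a fixed acyclic graph with fixed lengths and $\overline b=3$, when only the coefficients of the delays are given as input.*

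*Proof.* For each $n$, the property can be checked by enumerating profiles. So the problem is in $\Pi_1^0$.

For hardness, fix a many-one complete recursively enumerable set $\mathcal A$, with polynomials $f,f'$ as above. We express $f(y_1,z)=f'(y_1,z)$ as a system, under the assumption $y_1\ge1$. Fresh variables hold all intermediate values.

- Addition is equation (5) with $p=1$. The equation $o+o=o$ defines the constant $o=0$, and $x+o=x'$ expresses equality.
- Equation (5) with $p=2$ and one summand $o$ computes $\sigma(x)=x^2+2x$.
- A product $\pi=xx'$ is defined by $\sigma(x+x')=\sigma(x)+\sigma(x')+\pi+\pi$.
- The equation $e\cdot y_1=y_1$ defines the constant $e=1$.

These operations build both polynomials. We obtain a fixed system $\Phi$ that, for every $a\ge1$, has a solution with $y_1=a$ exactly when $a\in\mathcal A$.

Take $q=2$. If $a\notin\mathcal A$, then by Lemmas 2 and 3(1), the network $G(\Phi,a)$ has no cheap PNE for any number of players. If $a\in\mathcal A$, then by Lemma 3(2), it has a cheap PNE with $kN$ players for every sufficiently large $N$. By Lemma 4, the appropriate one of $G^+$ and $G^-$ has the property at every $n$ if and only if $a\notin\mathcal A$. ∎

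**Corollary 1.** *Fix one of the four properties and consider networks of degree 2. No computable function of the input size bounds the least $n$ at which the property fails, among the networks for which it fails. It is also undecidable whether the property holds at all sufficiently large $n$.*

*Proof.* A computable bound would reduce the problem of Theorem 1 to a finite search. For the second claim, the networks in the proof of Theorem 1 fail either at no $n$ or at infinitely many. ∎

The construction also applies to games with no capability bound.

**Corollary 2.** *The following problem is undecidable. The input is an acyclic graph with source $s$ and sink $t$, delays of degree at most 2 with non-negative integer coefficients, and an edge $e$ of zero delay. Players may use all $s$–$t$ paths. The question is whether, for some number of players, deleting $e$ strictly lowers the minimum cost of a PNE.*

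*Proof.* Take $G(\Phi,a)$ from the proof of Theorem 1. Add vertices $z,z'$, zero-delay edges $(u_i,z)$ and $(z',v_i)$ for all lanes $i$, and the edge $e=(z,z')$. With $e$, every PNE costs $F(n)$, by the argument for level 3 of $G^+$. Without $e$, the paths are those of $G(\Phi,a)$. So deleting $e$ helps for some $n$ exactly when $a\in\mathcal A$. ∎

*Remark.* These results concern the exact comparisons in Definition 2. In each network of Theorem 1, a violation has size $O(n)$, while the equilibrium cost is $\Theta(n^3)$. This agrees with the convergence of the price of anarchy shown in [15].

The construction also uses different delays on different edges. Whether the four problems are decidable when all edges share one nonlinear polynomial, such as $x^2$, remains open.

## 5 Capability preference under affine delays

We now show that the degree in Theorem 1 cannot be lowered. We use two published results.

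- **Eisenbrand and Shmonin [5].** If a vector is a non-negative integer combination of a set $X\subseteq\{0,1\}^d$, then it is such a combination of at most $2d\log_2(4d)$ elements of $X$.
- **Del Pia, Dey and Molinaro [4, Theorem 1].** Consider rational linear inequalities together with one rational quadratic inequality, in variables some of which must be integers. If they have a solution, then they have a rational solution whose bit size is polynomial in that of the inequalities.

**Theorem 2.** *For each of the four capability preference properties, deciding whether a network of degree 1 has the property at every $n\ge1$ is coNP-complete. If the property fails, it fails at some $n$ whose bit size is polynomial in that of the network. Hardness holds for acyclic networks with $\overline b=3$.*

*Proof.* **Membership.** A violation consists of two PNEs with the same number of players, at levels $b$ and $b'$, of which the first has strictly smaller cost. In the order of Definition 2, the pair $(b,b')$ must be
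$$(j,j+1),\qquad(j,\overline b),\qquad(j+1,j)\qquad\text{or}\qquad(j+1,1)$$
for some $1\le j<\overline b$. A simple $s$–$t$ path of length greater than $j$ certifies that $j<\overline b$. The level $\overline b$ can be replaced by $|\mathcal V|$, which gives the same strategies.

Apply [5] to the incidence vectors of the paths used in a PNE. This gives a profile with the same edge loads that uses only $O(|\mathcal E|\log|\mathcal E|)$ of those paths. The loads determine the number of players and the cost. Together with a player's own path, they also determine whether that player can improve. So the new profile is again a PNE, and we may guess a polynomial-size list of used paths for each of the two equilibria.

Consider the list for level $b$. Introduce a positive integer variable for the number of users of each listed path. The loads $x_e$ are linear in these variables. For a listed path $\Gamma$, put
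$$\omega_e=\begin{cases}d_e(x_e)&e\in\Gamma,\\ d_e(x_e+1)&e\notin\Gamma,\end{cases}\qquad c_\Gamma=\sum_{e\in\Gamma}\omega_e .$$
These expressions are affine in the variables.

A user of $\Gamma$ has no improving move if and only if there are real numbers $\pi(v,i)$, for $v\in\mathcal V$ and $0\le i\le b$, such that
$$\pi(s,0)=0,\qquad \pi(t,i)\ge c_\Gamma,\qquad \pi(v,i+w_e)\le\pi(u,i)+\omega_e .\tag{6}$$
The last inequality is imposed for every edge $e=(u,v)$ and every $i$ with $i+w_e\le b$.

To see this, first note that summing (6) along a path in $\mathcal L_b$ shows that its $\omega$-weight is at least $c_\Gamma$. Conversely, suppose that no move is improving. Let $\pi(v,i)$ be the smaller of $c_\Gamma$ and the least $\omega$-weight of an $s$–$v$ walk of length $i$, taking $c_\Gamma$ if there is no such walk. The weights are non-negative, and every $s$–$t$ walk contains a simple $s$–$t$ path of no greater length or weight. Hence (6) holds.

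Write (6), with separate variables $\pi$, for every path in both lists. Require that the two profiles have the same number of players. All these constraints are linear. The only remaining one is
$$\sum_e x_ed_e(x_e)+1\le\sum_e x'_ed_e(x'_e),$$
where $x'$ denotes the loads of the second profile. This is a single quadratic inequality. By [4], if the constraints are feasible, they have a solution of polynomial bit size. That solution, the two lists and the path certifying $j<\overline b$ form a certificate that can be checked in polynomial time. The bound on $n$ follows as well.

**Hardness.** One-in-three 3SAT without negated literals is NP-complete [7, problem LO4]. We may assume that every variable occurs in a clause. For each clause $\{x,x',x''\}$, introduce a fresh variable $z$ and the equations
$$x+x'=z,\qquad z+x''=y_1 ,$$
where $y_1$ is one further variable shared by all clauses. The resulting system $\Phi$ has a solution with $y_1=1$ exactly when the instance is satisfiable. Every such solution has $Y=1$.

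Take $q=1$ and $a=1$. The conditions of Lemma 3(2) then hold for every $N\ge1$. By Lemmas 2 and 3, the network $G(\Phi,1)$ has a cheap PNE for some $n$ exactly when the instance is satisfiable. Lemma 4 completes the reduction. ∎

## 6 Case study: prescribing the harmful population sizes

So far, the number of players has only provided room for a solution. With cubic delays, the equations can also read this number. This lets us specify exactly when capability-positivity fails.

For a system $\Phi$ with at least two variables, let $T(\Phi)$ be the set of integers $N\ge1$ for which $\Phi$ has a solution with $y_1=1$, $y_2=N$ and all values at most $N$.

**Theorem 3.** *For every such system $\Phi$, there are an integer $k$ and an acyclic network of degree 3 with $\overline b=3$ that fails to be capability-positive at $n$ if and only if $n=kN$ for some $N\in T(\Phi)$. The same network fails to be max-capability-preferred at exactly the same values of $n$.*

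*Proof.* Take $q=3$. Let $G'$ be $G(\Phi,1)$ with the straight edge $(u_i,v_i)$ of the lane $i=A_{R_2}$ deleted.

The proofs of Lemmas 2 and 3(1) use no move through this edge. So every cheap PNE of $G'$ is canonical with some load $N$, and it yields a solution with $y_1=1$ and all values at most $N$. All $N$ players on the entry edge of $A_{R_2}$ must use its only outgoing link. Hence $y_2=N$, and $N\in T(\Phi)$.

Conversely, let $N\in T(\Phi)$. Lemma 3(2) applies with $Y=N$ and gives a cheap PNE of $G(\Phi,1)$ with $\tau_{R_2}=N$. No player goes straight on $A_{R_2}$, so this is also a cheap PNE of $G'$.

It remains to adapt $G^+$. Keep $i=A_{R_2}$, and let $j=H_{R_2}$. We make three changes.

- Delete $(u_i',v_i)$.
- Give $(u_i',v_j')$ delay $\Lambda x^3$, and make it the default of $u_i'$.
- Add a zero-delay edge $(z_i,v_j')$, and make it the default of $z_i$. The edge $(z_i,v_i)$ now has length one.

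Since $\ell_i=0$, the path $(s,u_i,z_i,v_j',v_j,t)$ has the same delay as the link $i\to j$ of $G'$. It has length 2, and it strictly dominates the path through $u_i'$, which has length 1 and now serves as the detour. The straight path of lane $i$ has length 3.

Thus the PNEs at level 2 are those of $G'$. The arguments of Lemma 4 for levels 1 and 3 are unchanged. Both properties therefore fail at $n$ exactly when $G'$ has a cheap PNE with $n$ players. ∎

For example, consider the system
$$o+o=o,\qquad(x+o+1)^2=z+1,\qquad z+y_1=y_2 .$$
Here $T(\Phi)$ is the set of positive squares. Five variables and three equations give 14 registers, and hence $k=60$ lanes. The resulting network is capability-positive for every number of players except $60,\,240,\,540,\dots$, that is, except at $60$ times a positive square.

*Interpretation.* At the highest level of $G^+$, a player can choose an entry edge and an exit edge independently. Each side then settles into the selfish order (3), which misplaces one player whenever $k$ divides $n$. At the middle level, the two choices are coupled by the links, and an equilibrium may keep the exit side at its optimum. That equilibrium survives only if the traffic on the links solves the system. Whether the restriction can benefit the players is therefore as hard to determine as whether the equations have a solution.
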